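# A Short Proof of Consistency and Asymptotic Normality for a Family of Estimators of Unnormalized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pihlaja, Gutmann and Hyvärinen proposed a family of estimators for unnormalized models and stated that its members are consistent and asymptotically normal, with an explicit covariance matrix. Their statement involves only first derivatives, and they apply it to a model that is not smooth. The known proof in this generality goes through bracketing entropy, chaining and a separate rate-of-convergence argument. We give a self-contained proof that uses none of these. A single weighted estimate, obtained from Hölder's inequality and the moments of random signs, yields both the rate and the limit law. The printed statements omit an identifiability condition and a local integrability condition. We supply these, show by example that the statements fail without them, and verify the hypotheses for the Laplacian model of the original simulations.

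## 1 INTRODUCTION

Many statistical models specify a density only up to a factor that is too costly to compute. Given a sample from a density $p_d$ and an unnormalized model $p_m^0$, one can treat this factor as an additional parameter and fit

$$\log p_m(\mathbf u;\theta)=\log p_m^0(\mathbf u;\varphi)+c,\qquad \theta=(\varphi,c)\in\Theta\subseteq\mathbb R^k. \tag{1}$$

Pihlaja et al. (2010) do so by contrasting the data with a sample from an auxiliary density $p_n$. Their main result is that the resulting estimators are consistent and asymptotically normal (their Theorems 2 and 3). Their paper does not include proofs.

Later proofs of normality expand the gradient of the objective function. Gutmann and Hyvärinen (2012) and Riou-Durand and Chopin (2018) treat particular members of the family, and Uehara et al. (2018) treat the whole family. This argument is short, but it needs second derivatives, which the original statement does not assume. It also excludes the Laplacian ICA model on which Pihlaja et al. test their covariance formula.

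To reach such models one turns to general M-estimation theory, namely Theorem 5.23 of van der Vaart (1998), adapted to two samples. Its proof rests on a bound for bracketing numbers, a maximal inequality proved by chaining, a decomposition into shells that gives the rate, and a functional limit theorem for classes that change with the sample size.

Here we replace these four ingredients by one elementary lemma. We rescale the parameter by $\sqrt N$ and divide the remainder of the linearized objective by $1+|t|^2$. The result and its gradient then lie in $L^{2k}(\mathbb R^k)$, so that one Sobolev-type inequality controls the remainder at all distances from the true parameter.

The individual tools are known. The divergence form of the objective is due to Gutmann and Hirayama (2011). The consistency argument is the standard one (van der Vaart, 1998, Theorem 5.7), and the final completion of the square follows Pollard (1985). Sobolev inequalities have been used to bound smooth likelihood fields (e.g. Yoshida, 2011), and random-sign ("type 2") inequalities to prove limit theorems for Lipschitz processes (Zinn, 1977). Our contribution is their combination with the weight above.

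Section 2 states the three theorems and proves the first two. Section 3 proves asymptotic normality. Section 4, which the proofs do not depend on, examines the hypotheses through examples, and section 5 concludes.

## 2 THE ESTIMATOR FAMILY

We first recall the estimators, then write their limiting objective as a divergence, and then state their properties.

### 2.1 DEFINITION AND NOTATION

Let $\mathbf x_1,\dots,\mathbf x_{N_d}\sim p_d$ and $\mathbf y_1,\dots,\mathbf y_{N_n}\sim p_n$ be independent, with $N_d,N_n\to\infty$. Expectations under the two densities are written $\mathrm E_d$ and $\mathrm E_n$. Assume that $p_d=p_m(\cdot\,;\theta^\star)$, and put

$$q_\theta=\frac{p_m(\cdot\,;\theta)}{p_n},\qquad r=\frac{p_d}{p_n},\qquad \psi=\nabla_\theta\log p_m(\cdot\,;\theta)\big|_{\theta=\theta^\star}.$$

The model need only be differentiable at $\theta^\star$, for almost every $\mathbf u$. For differentiable $g_1,g_2:(0,\infty)\to\mathbb R$, the estimator $\hat\theta_g$ is a measurable maximizer of

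$$J_g(\theta)=\frac1{N_d}\sum_{i}g_1(q_\theta(\mathbf x_i))-\frac1{N_n}\sum_{j}g_2(q_\theta(\mathbf y_j)).$$

The limiting objective is $J_g^\infty(\theta)=\mathrm E_d\,g_1(q_\theta)-\mathrm E_n\,g_2(q_\theta)$, where both expectations are taken to be finite.

We understand (1) to be finite on a support that does not depend on $\theta$. Auxiliary points outside this support do not affect the maximizer, so we set all summands and integrands to zero there. The conditions of Pihlaja et al. are:

1. $p_n>0$ wherever $p_d>0$.
2. $g_1$ and $g_2$ are strictly increasing, and $g_2'(q)=q\,g_1'(q)$.
3. $\sup_{\theta\in\Theta}|J_g(\theta)-J_g^\infty(\theta)|\xrightarrow{P}0$.
4. $\mathcal I=\mathrm E_d[g_2'(r)\psi\psi^T]$ is finite and has full rank.

Since $g_2'\ge0$, condition 4 makes $\mathcal I$ positive definite. We write $\lambda$ for its smallest eigenvalue.

### 2.2 THE OBJECTIVE AS A DIVERGENCE

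Under condition 2,

$$\Delta(q,r):=g_2(q)-g_2(r)-r\big(g_1(q)-g_1(r)\big)=\int_r^q\big(g_1(q)-g_1(s)\big)\,ds, \tag{2}$$

because both sides vanish at $q=r$ and have derivative $(q-r)g_1'(q)$ in $q$. The integral shows that $\Delta(q,r)$ increases strictly from zero as $q$ moves away from $r$ in either direction. Condition 1 gives $\mathrm E_d[\,\cdot\,]=\mathrm E_n[r\,\cdot\,]$, so

$$D(\theta):=J_g^\infty(\theta^\star)-J_g^\infty(\theta)=\mathrm E_n\,\Delta(q_\theta,r)\ge0. \tag{3}$$

The curvature also comes from (2). As $q\to r$, the integrand is $g_1'(r)(q-s)+o(|q-r|)$ uniformly in $s$, so $\Delta(q,r)=\frac12g_1'(r)(q-r)^2+o(|q-r|^2)$. Substituting $q_{\theta^\star+h}-r=r\,h^T\psi+o(|h|)$ gives

$$\Delta(q_{\theta^\star+h},r)=\tfrac12\,r\,g_2'(r)\,(h^T\psi)^2+o(|h|^2)\quad\text{almost everywhere}. \tag{4}$$

The leading term has $\mathrm E_n$-expectation $\frac12h^T\mathcal Ih$.

### 2.3 PROPERTIES OF THE ESTIMATORS

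The theorems are numbered as in Pihlaja et al. For an arbitrary log-model $f$, let $\tilde J_g[f]$ denote $J_g^\infty$ with $q=e^f/p_n$ in place of $q_\theta$.

**Theorem 1.** (Non-parametric estimation) *Under conditions 1 and 2, $f=\log p_d$ is a stationary point and the global maximum of $\tilde J_g$. Up to null sets, there is no other extremum at which $\tilde J_g$ is finite.*

*Proof.* As in (3), $\tilde J_g[f]=\tilde J_g[\log p_d]-\mathrm E_n\Delta(q,r)$, so $q=r$ is the maximum. The variational derivative $-p_n\,q\,(q-r)g_1'(q)$ vanishes there, whether or not $g_1$ is monotone. For any other $f$, choose a set $A$ of positive measure on which $q\ne r$ and both $\log q$ and $\log r$ are bounded. Then $\tilde J_g[f+s1_A(\log p_d-f)]$ is strictly increasing in $s\in(-1,1)$, so $f$ is not an extremum. ∎

As with the Fisher information in maximum likelihood, full rank of $\mathcal I$ identifies the parameter only locally. Conditions 1–4 therefore give a local result, and the global result needs one more condition (see section 4.3).

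**Theorem 2.** (Consistency) *Assume conditions 1–3.*

*(a) Under condition 4, the maximizer of $J_g$ over any sufficiently small fixed ball of $\Theta$ around $\theta^\star$ converges in probability to $\theta^\star$.*

*(b) The maximizer over all of $\Theta$ converges in probability to $\theta^\star$ if the model is identifiable in the following sense:*

5. *If $p_m(\cdot\,;\theta_j)\to p_d$ almost everywhere, then $\theta_j\to\theta^\star$.*

*Proof.* A maximizer over a set containing $\theta^\star$ satisfies $D(\hat\theta_g)\le2\sup|J_g-J_g^\infty|\xrightarrow{P}0$. It remains to show that, within this set, $D(\theta_j)\to0$ forces $\theta_j\to\theta^\star$.

(a) If $h_j\to0$ and $h_j/|h_j|\to v$, then (4) and Fatou's lemma give
$$\liminf_j D(\theta^\star+h_j)/|h_j|^2\ge\tfrac12v^T\mathcal Iv\ge\lambda/2.$$
By compactness of the unit sphere, $D(\theta^\star+h)\ge\lambda|h|^2/4$ for all small $h$.

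(b) Every subsequence has a further subsequence with $\sum_jD(\theta_j)<\infty$. Along it, $\Delta(q_{\theta_j},r)\to0$ almost everywhere by (3). Monotonicity of $\Delta$ gives $q_{\theta_j}\to r$ almost everywhere, and condition 5 applies. ∎

Condition 5 holds, for instance, when $\Theta$ is compact, the model is continuous in $\theta$, and only $\theta^\star$ gives the density $p_d$.

**Theorem 3.** (Asymptotic normality) *Assume conditions 1–4, let $\theta^\star$ be interior to $\Theta$, and let $N_d/N_n\to\gamma\in[0,\infty)$. Let $\hat\theta_g$ be either of the consistent estimators in Theorem 2. Assume also:*

6. *There are functions $L_1,L_2,M$ of $\mathbf u$, with $\mathrm E_dL_1^2$, $\mathrm E_nL_2^2$ and $\mathrm E_nM$ finite, such that for $\theta,\theta'$ in some ball $U=\{|\theta-\theta^\star|\le\delta\}$,*
$$|g_i(q_\theta)-g_i(q_{\theta'})|\le L_i|\theta-\theta'|\quad(i=1,2),\qquad \Delta(q_\theta,r)\le M|\theta-\theta^\star|^2.$$

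*Then $\sqrt{N_d}(\hat\theta_g-\theta^\star)$ converges in distribution to $\mathcal N(0,\Sigma_g)$, where*

$$\Sigma_g=\mathcal I^{-1}\left[\int p_d\,\frac{\gamma p_d+p_n}{p_n}\,g_2'(r)^2\,\psi\psi^T-(1+\gamma)\,\mu\mu^T\right]\mathcal I^{-1},\qquad \mu=\int p_d\,g_2'(r)\,\psi. \tag{5}$$

This is the covariance matrix of Pihlaja et al. Condition 6 is a locally uniform version of the requirement that its integrals exist. Indeed, at $\theta^\star$ the three bounds correspond to $g_2'(r)|\psi|$, $rg_2'(r)|\psi|$ and $\frac12rg_2'(r)|\psi|^2$. The stated moments of these functions are finite exactly when the integrals in $\mathcal I$ and in (5), with $\gamma>0$, are finite. Section 4.2 shows that the classical smoothness conditions may be used in place of condition 6.

## 3 PROOF OF ASYMPTOTIC NORMALITY

We first bound the error made in linearizing a sample average, and then apply this bound to each of the two samples.

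### 3.1 THE REMAINDER

**Lemma.** *Let $\mathbf u,\mathbf u_1,\mathbf u_2,\dots$ be i.i.d. Suppose that, almost surely, $a(\mathbf u,h)$ is $L(\mathbf u)$-Lipschitz in $h$ on the ball $|h|\le\delta$ of $\mathbb R^k$, and $a(\mathbf u,h)=o(|h|)$ as $h\to0$. If $\mathrm EL^2<\infty$, then*

$$W_N=\sup_{|h|\le\delta}\frac{\big|\frac1N\sum_{i=1}^Na(\mathbf u_i,h)-\mathrm Ea(\mathbf u,h)\big|}{|h|^2+1/N}\qquad\text{satisfies}\qquad \mathrm EW_N\to0.$$

*Proof.* Let $\|\cdot\|$ be the norm of $L^{2k}(\mathbb R^k)$, and let $C$ denote constants that depend only on $k$.

*Rescaling.* Extend $a$ to all $h\in\mathbb R^k$ by first projecting $h$ onto the ball. This preserves the hypotheses. Put

$$b_i(t)=\frac{\sqrt N\,a(\mathbf u_i,t/\sqrt N)}{1+|t|^2},\qquad\text{so that}\qquad W_N\le\sup_t\Big|N^{-1/2}\sum_i\big(b_i(t)-\mathrm Eb_i(t)\big)\Big|.$$

For each $t$ we have $b_i(t)\to0$ as $N\to\infty$. Each $b_i$ is Lipschitz, hence differentiable almost everywhere by Rademacher's theorem, and

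$$|b_i(t)|\le\frac{L(\mathbf u_i)\,|t|}{1+|t|^2},\qquad|\partial_lb_i(t)|\le\frac{3L(\mathbf u_i)}{1+|t|^2}\quad(l=1,\dots,k).$$

Both bounds belong to $L^{2k}(\mathbb R^k)$. Using dominated convergence, first in $t$ and then in $\mathbf u_1$, we get

$$\mathrm E\|b_1\|^2\to0,\qquad \mathrm E\|\partial_lb_1\|^2\le C\,\mathrm EL^2. \tag{6}$$

*Random signs.* Let $\epsilon_i$ be independent uniform signs, and put $H=N^{-1/2}\sum_i\epsilon_ib_i$. By Jensen's inequality, replacing each $\mathrm Eb_i$ by an independent copy $b_i'$ can only increase the expected supremum above. Since $b_i-b_i'$ has the same law as $\epsilon_i(b_i-b_i')$, it follows that $\mathrm EW_N\le2\,\mathrm E\sup|H|$.

For real numbers $\alpha_i$ we have $\mathrm E(\sum\epsilon_i\alpha_i)^{2k}\le C(\sum\alpha_i^2)^k$. To see this, expand the power and note that no term decreases when the signs are replaced by standard normal variables. For fixed functions $G_i$, integration over $t$ and the triangle inequality in $L^k$ then give

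$$\mathrm E\Big\|\sum_i\epsilon_iG_i\Big\|^{2k}\le C\int\Big(\sum_iG_i^2\Big)^k\le C\Big(\sum_i\|G_i\|^2\Big)^k.$$

Apply this, conditionally on the $\mathbf u_i$, to $G_i=b_i/\sqrt N$ and to $G_i=\partial_lb_i/\sqrt N$. Jensen's inequality and (6) yield

$$\mathrm E\|H\|\le C(\mathrm E\|b_1\|^2)^{1/2}\to0,\qquad \mathrm E\|\partial_lH\|\le C(\mathrm EL^2)^{1/2}. \tag{7}$$

*The supremum.* Fix $t$ and $\eta>0$. For almost every $z\in[0,1]^k$, integration along the segment from $t$ to $t+\eta z$ gives

$$|H(t)|\le|H(t+\eta z)|+\sum_l\int_0^\eta|\partial_lH(t+sz)|\,ds.$$

Integrate this over $z$. For any $G$, Hölder's inequality and a change of variables give $\int_{[0,1]^k}|G(t+sz)|\,dz\le s^{-1/2}\|G\|$. Hence

$$\sup_t|H(t)|\le\eta^{-1/2}\|H\|+2\eta^{1/2}\sum_l\|\partial_lH\|.$$

By (7), $\limsup_N\mathrm EW_N\le C(\eta\,\mathrm EL^2)^{1/2}$. Now let $\eta\to0$. ∎

### 3.2 COMPLETING THE SQUARE

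*Proof of Theorem 3.* Put $\xi=g_2'(r)\psi$. By condition 2, the gradients of $g_1(q_\theta)$ and $g_2(q_\theta)$ at $\theta^\star$ are $\xi$ and $r\xi$. Their norms are at most $L_1$ and $L_2$, and $\mathrm E_d\,\xi=\mathrm E_n\,r\xi=\mu$. Let

$$S=\frac1{N_d}\sum_i\xi(\mathbf x_i)-\frac1{N_n}\sum_j(r\xi)(\mathbf y_j).$$

By the central limit theorem for the two independent samples, $\sqrt{N_d}\,S$ is asymptotically normal with mean zero and covariance

$$\big(\mathrm E_d\,\xi\xi^T-\mu\mu^T\big)+\gamma\big(\mathrm E_d\,r\xi\xi^T-\mu\mu^T\big).$$

This is the bracket in (5). It therefore suffices to show that $\hat h=\hat\theta_g-\theta^\star$ differs from $\tilde h=\mathcal I^{-1}S$ by $o_P(N_d^{-1/2})$.

Apply the lemma to the data and to the auxiliary sample, respectively, with

$$a_1=g_1(q_{\theta^\star+h})-g_1(r)-h^T\xi,\qquad a_2=g_2(q_{\theta^\star+h})-g_2(r)-r\,h^T\xi.$$

These functions are $o(|h|)$ and have Lipschitz constants $2L_1$ and $2L_2$. Let $R(h)$ be the centered sample average of $a_1$ minus that of $a_2$. Since $1/N_n=O(1/N_d)$, we obtain

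$$J_g(\theta^\star+h)-J_g(\theta^\star)=h^TS-D(\theta^\star+h)+R(h),\qquad\sup_{|h|\le\delta}\frac{|R(h)|}{|h|^2+1/N_d}\xrightarrow{P}0. \tag{8}$$

By (3), (4) and dominated convergence with the bound $M$, we have $D(\theta^\star+h)=\frac12h^T\mathcal Ih+o(|h|^2)$. So for every random $h\xrightarrow{P}0$,

$$J_g(\theta^\star+h)-J_g(\theta^\star)=\tfrac12\tilde h^T\mathcal I\tilde h-\tfrac12(h-\tilde h)^T\mathcal I(h-\tilde h)+o_P\big(|h|^2+1/N_d\big). \tag{9}$$

With probability tending to one, $J_g(\theta^\star+\hat h)\ge J_g(\theta^\star+\tilde h)$. Insert (9) on both sides, and use $|\hat h|^2\le2|\hat h-\tilde h|^2+2|\tilde h|^2$ and $|\tilde h|^2=O_P(1/N_d)$. This gives

$$\big(\tfrac\lambda2-o_P(1)\big)\,|\hat h-\tilde h|^2\le o_P(1/N_d),$$

as required. ∎

## 4 EXAMPLES

We now check the hypotheses for a nonsmooth model and for smooth models, and show that conditions 5 and 6 cannot simply be deleted.

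### 4.1 THE LAPLACIAN ICA MODEL

Let $\log p_m(\mathbf u;\theta)=c-\sqrt2\,\|\mathbf B\mathbf u\|_1$, with $\mathbf B^\star$ invertible, and let $p_n$ be a fixed Gaussian density. Pihlaja et al. report a finite asymptotic error for their nonlinearities NC, InvIS and InvPO, which have $g_2'(q)=1/(1+q)$, $1/q$ and $1/q^2$. Here $C$ denotes constants that depend on the model.

The ratio $r$ is bounded away from zero, so $(1+r)g_2'(r)\le C$ in all three cases. The function $\log q_\theta$ is Lipschitz in $\theta$ with constant $\kappa=C(1+|\mathbf u|)$. On $U$ we therefore have $q_\theta\le re^{\delta\kappa}$ and $g_2'(q_\theta)\le g_2'(r)e^{2\delta\kappa}$. The derivatives of $g_1$ and $g_2$ with respect to $\log q$ are $g_2'(q)$ and $qg_2'(q)$, and (2) gives $\Delta(q,r)\le(q-r)(g_1(q)-g_1(r))$. Thus we can take

$$L_1=L_2=C\kappa e^{3\delta\kappa},\qquad M=C\kappa^2e^{3\delta\kappa}.$$

Both densities decay at least exponentially, so condition 6 holds for small $\delta$. Condition 3 on $\Theta=U$ follows from the law of large numbers and (8), whose derivation did not use it.

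The components of $\psi$ are $1$ and $-\sqrt2\,\mathrm{sign}((\mathbf B^\star\mathbf u)_i)\,u_j$. Comparing adjacent orthants of $\mathbf B^\star\mathbf u$ shows that they are linearly independent, which gives condition 4. Theorems 2(a) and 3 therefore apply. The restriction to a ball removes the sign and permutation ambiguity of ICA.

### 4.2 SMOOTH MODELS

Theorem 3 also holds if condition 6 is replaced by the following classical assumptions. The variables $\xi(\mathbf x)$ and $(r\xi)(\mathbf y)$ have finite variance, and $g_1(q_\theta)$ and $g_2(q_\theta)$ are twice continuously differentiable on $U$, with Hessians bounded in norm by $M_1\in L^1(p_d)$ and $M_2\in L^1(p_n)$.

In this case Taylor's formula allows $M=rM_1+M_2$. It also gives $a_i=\frac12h^TA_i(\mathbf u)h+e_i(\mathbf u,h)$, with $A_i$ integrable. By dominated convergence, $\mathrm E\sup_{0<|h|\le\eta}|e_i|/|h|^2\to0$ as $\eta\to0$. The law of large numbers for $A_i$ and Markov's inequality for $e_i$ give $R(h)=o_P(|h|^2)$ whenever $h\xrightarrow{P}0$. So (9) holds without the lemma, and the rest of section 3.2 is unchanged.

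### 4.3 TWO COUNTEREXAMPLES

Let $p_d=p_n$ be uniform on $[0,1]$, let $g_1(q)=\log q$ and $g_2(q)=q$, and let $N_d=N_n=N$. In both examples the functions $\log q_\theta$ and $q_\theta$ are uniformly bounded and have uniformly bounded variation. For such a class, centered sample averages are uniformly $O_P(N^{-1/2})$. They also change by only $o_P(N^{-1/2})$ between a fixed function and a random one that converges to it in $L^2$ in probability (van der Vaart, 1998, Example 19.11 and Lemma 19.24). In particular, condition 3 holds.

*Conditions 1–4 do not imply global consistency.* Take $\log p_m=c+(\varphi^2-1)u$ on $\Theta=[-2,2]^2$. Both $(1,0)$ and $(-1,0)$ satisfy conditions 1–4 as choices of $\theta^\star$, and no estimator converges to both.

*Conditions 1–5 and a finite $\Sigma_g$ do not imply the limit law.* On $\Theta=[-\frac12,\frac12]^2$ take

$$\log p_m=c+\varphi u+(1-u/|\varphi|)_+,$$

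where the last term is zero if $\varphi=0$. Then $\theta^\star=0$ and $\psi=(u,1)^T$ for all $u>0$. Condition 5 follows by looking at $u>\frac12$. Formula (5) assigns the variance $24$ to the limit of $\sqrt N\hat\varphi$.

However, for small $\theta$ we have $\log p_m\ge\frac14$ on $[0,|\varphi|/2]$, so $D(\theta)\ge|\varphi|/64$. By Theorem 2(b) and the fact quoted above,

$$D(\hat\theta_g)\le(J_g-J_g^\infty)(\hat\theta_g)-(J_g-J_g^\infty)(0)=o_P(N^{-1/2}).$$

Hence $\sqrt N\hat\varphi\xrightarrow{P}0$, in contradiction with (5).

## 5 CONCLUSIONS

The asymptotic theory of this estimator family follows from two facts. The integral (2) gives the location of the maximum and, using only first derivatives, its curvature $\mathcal I$. The lemma makes the random remainder negligible at all scales at once, so that no entropy bound, chaining or preliminary rate is needed.

The consistency and normality statements cannot be proved word for word as printed, because they are false without further hypotheses. Once identifiability and local integrability are made explicit, they hold with the original covariance matrix, for all admissible nonlinearities and for both smooth and Lipschitz models.

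## References

Gutmann, M. U. and Hirayama, J. (2011). Bregman divergence as general framework to estimate unnormalized statistical models. *Proc. UAI*. arXiv:1202.3727.

Gutmann, M. U. and Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *Journal of Machine Learning Research*, 13:307–361.

Pihlaja, M., Gutmann, M. and Hyvärinen, A. (2010). A family of computationally efficient and simple estimators for unnormalized statistical models. *Proc. UAI*. arXiv:1203.3506.

Pollard, D. (1985). New ways to prove central limit theorems. *Econometric Theory*, 1:295–313.

Riou-Durand, L. and Chopin, N. (2018). Noise contrastive estimation: asymptotics, comparison with MC-MLE. arXiv:1801.10381.

Uehara, M., Matsuda, T. and Komaki, F. (2018). Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983.

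van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Annals of the Institute of Statistical Mathematics*, 63:431–479.

Zinn, J. (1977). A note on the central limit theorem in Banach spaces. *Annals of Probability*, 5:283–286.
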